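# Testing Fourier Degree as a Collision Problem: Cancellation, Granularity, and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that testing whether a Boolean function has Fourier degree at most $d$ requires exponentially many queries in $d$. Testers with $2^{O(d)}$ queries have been known since 2007, whereas the known lower bounds were nearly linear. For every fixed distance $\varepsilon<1/4$, we show that adaptive testers with two-sided error need $\Omega(2^{2d/3})$ queries. Testers with one-sided error need more than $2^{d-1}$ queries, and quantum testers need $\Omega(2^{d/3})$. A classical bound of $2^{\Omega(d)}$ holds for every fixed $\varepsilon<1/2$ with only $O(d)$ variables, so the query complexity is $2^{\Theta(d)}$. The problem stays hard when the degree is relaxed. For every fixed $k$ and $K<2^k$, it takes $2^{\Omega(d^{1/k})}$ queries to distinguish Boolean functions of degree $d$ from Boolean functions that are nearly uncorrelated with every bounded polynomial of degree $Kd$. The same instances give exponential lower bounds for testing approximate degree.

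## 1 Introduction

### 1.1 Existing bounds and their limitations

Low Fourier degree has been a standard structural assumption in learning theory since the work of Linial et al. (1993). Boolean functions of degree at most $d$ include all decision trees of depth $d$, and on $n$ variables they can be learned from $2^{O(d)}\log n$ examples (Eskenazis et al., 2023). Property testing asks whether an assumption of this kind can be checked much more cheaply than the function can be learned (Goldreich et al., 1998). For functions of $d$ relevant variables it can: $O(d\log d)$ queries suffice at constant accuracy (Blais, 2009), although learning takes exponentially many.

For Fourier degree, the question has remained open. Diakonikolas et al. (2007) gave a tester with $\widetilde O(2^{6d}/\varepsilon^2)$ queries. Chakraborty et al. (2011) reduced the exponent, and Bshouty (2020) obtained $\widetilde O(2^{2d}+2^d/\varepsilon)$. Bshouty and Haddad (2026) recently improved the dependence on $\varepsilon$. In the other direction, Chakraborty et al. (2011) and Blais et al. (2012) proved lower bounds of $\Omega(d)$, and the results of Sağlam (2018) on parities give $\Omega(d\log d)$. To our knowledge, no superpolynomial lower bound was known. Arguments that compare parities of different sizes cannot supply one, because a junta tester separates such parities with $O(d\log d)$ queries. There was also some evidence for an efficient tester: $\operatorname{poly}(d,1/\varepsilon)\log n$ queries suffice if the tester need only reject functions far from degree $\operatorname{poly}(d,1/\varepsilon)$ (Blanc et al., 2022).

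Exponential lower bounds are known for neighboring properties, but they do not transfer. The bound for degree over $\mathbb F_2$ (Alon et al., 2005) uses random polynomials whose Fourier degree is large. The closest earlier result is the lower bound of Gopalan et al. (2011) for Fourier dimension and sparsity. It compares a uniformly random function with a random function that is constant on the cosets of a hidden subspace. The second function has a sparse spectrum, but its degree is typically above $n/2$. At that degree, sparsity no longer certifies that the first function is far from the class.

### 1.2 A collision-based perspective

Our starting point is the address function (see Nisan and Szegedy, 1994), in which $d$ address bits select one of $2^d$ further variables as the output. Its degree is $d+1$. Suppose instead that the addresses are matched in pairs of opposite parity, and that the two members of each pair select the same variable. Every monomial of degree $d+1$ then cancels. The matching is arbitrary, so a tester notices it only by querying both members of a pair.

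This does not yet give a lower bound, because the cancelled monomials carry Fourier weight only $2^{-d}$. The distance comes from arithmetic. All Fourier coefficients of a Boolean function of degree $d$ are even multiples of $2^{-d}$, while all nonzero coefficients of the address function are $\pm2^{-d}$. The address function is therefore at constant distance from the whole class, and testing degree is at least as hard as detecting collisions.

Section 3 strengthens this observation to an $\Omega(2^{2d/3})$ bound. It hides the informative collisions among uninformative ones, as in lower bounds for testing closeness of distributions (Batu et al., 2013; Valiant, 2011; Diakonikolas and Kane, 2016). Section 4 reduces the number of variables to $O(d)$. It combines the hidden subspaces of Simon (1997) and Gopalan et al. (2011) with the Maiorana–McFarland construction (McFarland, 1973). Section 5 replaces the arithmetic certificate of distance by an analytic one, which can be amplified by the dual block composition of Shi and Zhu (2009) and Sherstov (2013). These tools are established. Our contribution is the reduction from collision problems to Fourier degree, and the lower bounds that follow from it.

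## 2 Fourier Degree as a Testing Problem

### 2.1 Query model and scope

Expectations over a cube $\{-1,1\}^n$ are uniform, and $\log$ has base two. Every real function on the cube has a unique expansion

$$
f(x)=\sum_{S\subseteq[n]}\hat f(S)\,x_S,\qquad x_S=\prod_{i\in S}x_i .
$$

Its degree is the largest $|S|$ with $\hat f(S)\ne0$. We call $f$ *Boolean* if it takes values in $\{-1,1\}$, and *bounded* if it takes values in $[-1,1]$. For Boolean $f$ and $g$, Parseval's identity gives

$$
\operatorname{dist}(f,g):=\mathbb P(f\ne g)=\frac{1-\mathbb E[fg]}2=\frac14\sum_S\bigl(\hat f(S)-\hat g(S)\bigr)^2. \tag{1}
$$

Let $\mathcal B_d$ be the class of Boolean functions of degree at most $d$. A Boolean function is *$\varepsilon$-far* from $\mathcal B_d$ if its distance from every member is at least $\varepsilon$.

**Definition 1 (Degree tester).** An $\varepsilon$-tester for $\mathcal B_d$ is a randomized algorithm that queries a Boolean function $f$ at adaptively chosen points. It accepts with probability at least $2/3$ if $f\in\mathcal B_d$, and rejects with probability at least $2/3$ if $f$ is $\varepsilon$-far from $\mathcal B_d$. We write $Q(n,d,\varepsilon)$ for the least worst-case number of queries of such a tester on $n$ variables.

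Bshouty (2020) proved that, for every $n$,

$$
Q(n,d,\varepsilon)=\widetilde O\bigl(2^{2d}+2^d/\varepsilon\bigr). \tag{2}
$$

A lower bound for one value of $n$ holds for all larger values. Adding irrelevant variables does not change the degree of a function. It also does not help an approximating function, since the added variables can be fixed at their most favorable values.

### 2.2 Granularity of low-degree Boolean functions

The following fact is standard (O'Donnell, 2014, Exercise 1.11). We include its proof because the exact power of two matters.

**Lemma 1 (Granularity).** *Let $D\ge1$ be an integer and let $g\in\mathcal B_D$. Every $\hat g(S)$ is an integer multiple of $2^{1-D}$, and $\sum_S|\hat g(S)|\le2^{D-1}$.*

*Proof.* Put $z_i=(1-x_i)/2$. The integer-valued function $(1-g)/2$ is a multilinear polynomial in $z\in\{0,1\}^n$ of degree at most $D$. By Möbius inversion, its coefficients $c_T$ are integers. The first claim follows by expanding

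$$
g=1-\sum_{|T|\le D}c_T\,2^{1-|T|}\prod_{i\in T}(1-x_i).
$$

Hence $|\hat g(S)|\le2^{D-1}\hat g(S)^2$ for every $S$. Summing over $S$ proves the second claim. $\square$

### 2.3 Labeled address functions

A *labeling* $\pi$ assigns a set $\pi(a)\subseteq[L]$ to each address $a\in\{-1,1\}^m$. It defines the Boolean function

$$
f_\pi(a,y)=\prod_{i\in\pi(a)}y_i=\sum_{S\subseteq[L]}\mathbf 1\{\pi(a)=S\}\,y_S,\qquad y\in\{-1,1\}^L. \tag{3}
$$

The coefficient of the monomial $a_Ty_S$ is

$$
\hat f_\pi(T,S)=2^{-m}\sum_{a:\,\pi(a)=S}a_T. \tag{4}
$$

The value $f_\pi(a,y)$ can be computed from $\pi(a)$ and $y$. In proving lower bounds, we may therefore reveal the entire label $\pi(a)$ whenever the tester queries a point with address $a$.

## 3 Query Complexity at the Exact Degree

### 3.1 Cancellation and distance

In this section $m=d\ge1$, and every label is a singleton or is empty. Call an address *even* if $\prod_i a_i=1$ and *odd* otherwise. There are $N=2^{d-1}$ addresses of each parity. For $c\in[L]$, let $\alpha_c$ and $\beta_c$ be the numbers of even and odd addresses with label $\{c\}$.

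**Lemma 2 (Balanced labels and odd multiplicities).**

1. *If $\alpha_c=\beta_c$ for every $c$, then $f_\pi\in\mathcal B_d$.*
2. *If $\alpha_c+\beta_c$ is odd for $J$ values of $c$, then $f_\pi$ is $(J/2^{d+2})$-far from $\mathcal B_d$. In particular, if the labels are distinct singletons, then $f_\pi$ is $1/4$-far from $\mathcal B_d$.*

*Proof.* The only possible monomials of degree above $d$ are $a_{[d]}y_c$. By (4), their coefficients are $2^{-d}(\alpha_c-\beta_c)$. This proves the first claim.

Suppose $\alpha_c+\beta_c$ is odd. For each of the $2^d$ sets $T$, the sum in (4) with $S=\{c\}$ has an odd number of terms. Thus $\hat f_\pi(T,\{c\})$ is an odd multiple of $2^{-d}$. By Lemma 1, the corresponding coefficient of any $g\in\mathcal B_d$ is an even multiple of $2^{-d}$. Equation (1) gives

$$
\operatorname{dist}(f_\pi,g)\ge\tfrac14\,J\,2^d\,4^{-d}=J/2^{d+2}. \qquad\square
$$

**Remark 1 (Distance is not measured by the Fourier tail).** When the labels are distinct singletons, $f_\pi$ has $2^d$ nonzero coefficients above degree $d$, each of magnitude $2^{-d}$. Its Fourier weight above degree $d$ is thus only $2^{-d}$, although it is $1/4$-far from $\mathcal B_d$. Estimating that weight to constant accuracy does not test the property.

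### 3.2 The exponential lower bound

By Lemma 2, a tester must distinguish labelings with identical even and odd histograms from labelings in which many labels occur once. Matched pairs would become visible after about $N^{1/2}$ queries. We delay this by adding labels that occur about $N^{1/3}$ times on each side.

**Theorem 1 (Exponential lower bound for adaptive testers).** *For every $\varepsilon\in(0,1/4)$ there is $c_\varepsilon>0$ such that, for all sufficiently large $d$ and all $n\ge d+2^d$,*

$$
Q(n,d,\varepsilon)\ge c_\varepsilon\,2^{2d/3}.
$$

Appendix A.1 contains the proof. Lower bounds for closeness of distributions concern independent samples. Here the histograms must agree exactly and queries sample without replacement, so we give a complete argument.

### 3.3 One-sided and quantum testers

A tester has *one-sided error* if it accepts every member of $\mathcal B_d$ with probability one.

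**Proposition 1 (One-sided error).** *Let $d\ge1$, $n\ge d+2^d$ and $0<\varepsilon\le1/4$. Every $\varepsilon$-tester for $\mathcal B_d$ with one-sided error makes more than $2^{d-1}$ queries.*

*Proof.* Suppose the tester makes at most $N=2^{d-1}$ queries. Run it on $f_\pi$, where the labels are distinct singletons. By Lemma 2, some rejecting transcript has positive probability. Let it involve $N_e$ even and $N_o$ odd addresses.

Since $N_e+N_o\le N$, we can match the queried addresses to distinct unqueried addresses of opposite parity. Define $\pi'$ by keeping each queried label, copying it to the partner address, and giving all other addresses the empty label. Then $f_{\pi'}\in\mathcal B_d$ by Lemma 2, and it produces the same rejecting transcript with positive probability. This contradicts one-sided error. $\square$

For quantum testers we use the *set equality* problem. The input consists of oracles for two injective maps $u,v:[N]\to[L]$ whose images are promised to be equal or disjoint. For $L$ sufficiently large in terms of $N$, deciding which case holds with bounded error requires $\Omega(N^{1/3})$ quantum queries (Zhandry, 2015).

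**Proposition 2 (Quantum testers).** *Let $0<\varepsilon\le1/4$, and let $n$ be sufficiently large in terms of $d$. Every quantum $\varepsilon$-tester for $\mathcal B_d$ makes $\Omega(2^{d/3})$ queries.*

*Proof.* Label the even addresses by $u$ and the odd addresses by $v$. By Lemma 2, equal images give a member of $\mathcal B_d$, and disjoint images give a function that is $1/4$-far from it. A quantum query to $f_\pi$ is implemented by computing the label, reading the selected variable and uncomputing the label. This takes $O(1)$ queries to $u$ and $v$. $\square$

Together with (2), this shows that quantum queries give at most a polynomial saving for Fourier degree. For Fourier dimension, the saving is exponential (Chen, 2026).

## 4 Hardness with Linearly Many Variables

### 4.1 Hidden linear labelings

The functions of Section 3 have exponentially many variables. Larger label sets allow fewer variables, but they increase the degree. We compensate by cancelling almost half of the degree in the address bits.

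Fix $\eta\in(0,1/8)$ and put $r=\lfloor\eta^2m\rfloor$. Identify an address $a$ with $z\in\mathbb F_2^m$ through $a_i=(-1)^{z_i}$. Given a family $\mathcal L$ of at least $2^m$ labels, define two random labelings.

- The *injective labeling* is a uniformly random injection $\pi:\mathbb F_2^m\to\mathcal L$.
- The *periodic labeling* is $\pi(z)=\lambda(Mz)$. Here $M$ is a uniformly random $r\times m$ matrix over $\mathbb F_2$, and $\lambda:\mathbb F_2^r\to\mathcal L$ is an independent uniformly random injection.

**Lemma 3 (Periodic labelings have low degree and look injective).**

1. *With probability at least $1-e^{-\eta^2m}$, the periodic labeling has the property that every indicator $a\mapsto\mathbf 1\{\pi(a)=S\}$ has degree at most $(1/2+\eta)m$.*
2. *If an adaptive algorithm reads at most $q$ labels, its acceptance probabilities under the two labelings differ by at most $q^22^{-r}$.*

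*Proof.* Every nonzero indicator has the form

$$
\mathbf 1\{Mz=v\}=2^{-r}\sum_{u\in\mathbb F_2^r}(-1)^{u^\top v}(-1)^{u^\top Mz}.
$$

Its degree is at most the largest Hamming weight of a vector $u^\top M$. For $u\ne0$ this vector is uniform. By Hoeffding's inequality and a union bound, some weight exceeds $(1/2+\eta)m$ with probability at most $2^re^{-2\eta^2m}\le e^{-\eta^2m}$.

The second claim is the classical argument of Simon (1997). We may assume that the algorithm never repeats an address. Answer its queries with a uniformly random sequence of distinct labels, independent of $M$. This simulates the injective labeling exactly. If $\lambda$ is sampled as needed, it also simulates the periodic labeling until two queried addresses have the same image under $M$. The queries in this run are independent of $M$, so each pair has the same image with probability $2^{-r}$. A union bound completes the proof. $\square$

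### 4.2 A lower bound at nearly maximal distance

**Theorem 2 (Exponential lower bound on $O(d)$ variables).** *For every $K\in[1,2)$ there are $c,C>0$ such that the following holds for all sufficiently large $d$ and all $n\ge Cd$. At least $2^{cd}$ queries are needed to distinguish, with success probability $2/3$, between*

- *functions $f\in\mathcal B_d$, and*
- *Boolean functions $f$ with $|\mathbb E[fg]|\le2^{-cd}$ for every Boolean $g$ of degree at most $Kd$.*

*Proof.* Choose $\eta\in(0,1/8)$ with $K(1/2+3\eta)\le1-\eta$, and set

$$
m=\left\lfloor\frac{d}{1/2+3\eta}\right\rfloor,\qquad \ell=\lceil\eta m\rceil,\qquad L=\ell\,2^{\lceil1/\eta\rceil}.
$$

Let $\mathcal L$ consist of all $\ell$-element subsets of $[L]$. Then $|\mathcal L|\ge(L/\ell)^\ell\ge2^m$, and $f_\pi$ has $m+L=O(d)$ variables.

Under the periodic labeling, (3) and Lemma 3 show that, with probability $1-o(1)$,

$$
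\deg f_\pi\le(1/2+\eta)m+\ell\le(1/2+3\eta)m\le d.
$$

Under the injective labeling, (4) shows that every Fourier coefficient of $f_\pi$ has magnitude at most $2^{-m}$. Also $Kd\le(1-\eta)(m+1)$. By Lemma 1, every Boolean $g$ of degree at most $Kd$ satisfies

$$
|\mathbb E[f_\pi g]|\le2^{-m}\sum_S|\hat g(S)|\le2^{Kd-1-m}\le2^{-\eta m}.
$$

For sufficiently small $c$, the acceptance probabilities of a successful algorithm under the two labelings must therefore differ by at least $1/3-o(1)$. By Lemma 3, it makes $\Omega(2^{r/2})=2^{\Omega(d)}$ queries. $\square$

Taking $K=1$ and applying (1) and (2) gives the order of growth at every nontrivial fixed distance.

**Corollary 1 (Query complexity of testing Fourier degree).** *There is an absolute constant $C$ such that, for every fixed $\varepsilon\in(0,1/2)$ and uniformly over $n\ge Cd$,*

$$
Q(n,d,\varepsilon)=2^{\Theta(d)}\qquad\text{as }d\to\infty.
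$$

**Remark 2 (Comparison with learning).** When $n=\lceil Cd\rceil$, a tester needs a fixed positive power of the number of queries required to read the whole truth table. In this regime, testing is at most polynomially cheaper than learning.

## 5 Amplifying the Degree Gap

### 5.1 Correlation with bounded polynomials

Theorem 2 leaves open whether the degree can be approximated efficiently within a larger constant factor. We rule this out by composition. The first step is a certificate of distance that applies to all bounded polynomials.

In this section $L=2^m$, and $\mathcal L$ consists of the singletons of $[L]$. Fix $\eta\in(0,1/8)$ and put $D=m-\lfloor\eta m\rfloor$.

**Lemma 4 (Injective labelings are uncorrelated with bounded polynomials).** *There is $c_1=c_1(\eta)>0$ such that the following holds for all sufficiently large $m$. Let $\pi$ be injective, and let $P(a,y)$ be bounded, with degree less than $D$ in $a$ and degree at most $\Lambda$ in $y$. Then*

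$$
|\mathbb E[f_\pi P]|\le\Lambda\,2^{-c_1m}.
$$

Appendix A.2 contains the proof. It compares two constraints on the coefficients of $P$ that are linear in $y$. Low degree in $a$ forces a coefficient that is large at one address to have exponentially larger total magnitude at the other addresses. Boundedness limits the total magnitude available at each address.

### 5.2 Recursive composition

Given a labeling $\pi$, let $F_0$ be a single variable and define

$$
F_j(x^1,\ldots,x^m,y)=f_\pi\bigl(F_{j-1}(x^1),\ldots,F_{j-1}(x^m),\,y\bigr), \tag{5}
$$

where $x^1,\ldots,x^m,y$ are disjoint blocks of variables. Each $F_j$ is Boolean. It has mean zero because, for $j\ge1$, it changes sign when $y$ does. Define

$$
\Gamma_j=\max\bigl\{\mathbb E[F_jP]:P\text{ bounded},\ \deg P<D^j\bigr\}.
$$

**Lemma 5 (Degree and correlation under composition).** *For all sufficiently large $m$ and all $k\ge1$, the following hold.*

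1. *One evaluation of $F_k$ requires at most $m^k$ labels of $\pi$.*
2. *If every indicator $\mathbf 1\{\pi(a)=S\}$ has degree at most $w$, then $\deg F_k\le(w+1)^k$.*
3. *If $\pi$ is injective, then $\ln(1+\Gamma_k)\le k\,m^k\,2^{-c_1m}$.*

Appendix A.3 contains the proof. Each level multiplies the degree by about $m/2$ under the periodic labeling. Under the injective labeling, it multiplies the degree needed for approximation by about $m$. The ratio nearly doubles at each level.

### 5.3 Hardness of approximating the degree

Let $\mathrm{Gap}(d,d',\rho)$ be the problem of distinguishing, with success probability $2/3$, between

- functions $f\in\mathcal B_d$, and
- Boolean functions $f$ with $|\mathbb E[fP]|\le\rho$ for every bounded $P$ of degree at most $d'$.

**Theorem 3 (Lower bounds for relaxed testing).**

1. *For every integer $k\ge1$ and every $K\in[1,2^k)$ there is $c>0$ such that, for all sufficiently large $d$, the problem $\mathrm{Gap}(d,Kd,2^{-cd^{1/k}})$ requires at least $2^{cd^{1/k}}$ queries.*
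2. *For every $\beta\in(0,1)$ there are $c,\gamma>0$ such that, for all sufficiently large $d$, the problem $\mathrm{Gap}(d,d^{1+\beta/\log\log d},1/d)$ requires at least $2^{c(\log d)^{1+\gamma}}$ queries.*

*Both statements hold with $\log n=O(d)$.*

Appendix A.4 contains the proof.

**Remark 3 (The relaxation needed for efficient testing).** The tester of Blanc et al. (2022) uses $\operatorname{poly}(d)\log n$ queries at constant accuracy, at the cost of a polynomial relaxation of the degree. Theorem 3 shows that this budget cannot achieve any constant-factor relaxation, or even a factor $d^{\beta/\log\log d}$ with $\beta<1$.

## 6 Discussion

In all of our constructions, the degree is lowered by cancellation between addresses that share a label. A single address gives no indication of where its partners lie. Parity-based lower bounds do not capture this difficulty, because the degree of a parity is visible from its sensitivity at any one point.

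**Extensions to other low-degree classes.** Theorem 3 with $k=K=1$ applies to two further classes. The first is the class of bounded real polynomials of degree at most $d$, whose learnability was studied by Eskenazis and Ivanisvili (2022). For Boolean $f$ and bounded $P$, we have $\mathbb E|f-P|=1-\mathbb E[fP]$. Testing this class in $L_1$ distance therefore requires $2^{\Omega(d)}$ queries at every fixed distance below one.

The second is the class of Boolean functions of approximate degree at most $d$. Suppose $g$ is Boolean and $|g-P|\le1/3$ everywhere, with $\deg P\le d$. Then $3P/4$ is bounded, and every Boolean $f$ satisfies

$$
\mathbb E[f\cdot 3P/4]\ge\tfrac12-2\operatorname{dist}(f,g).
$$

The functions to be rejected in Theorem 3 are thus $(1/4-o(1))$-far from this class, which contains $\mathcal B_d$. Testing approximate degree requires $2^{\Omega(d)}$ queries for every fixed $\varepsilon<1/4$.

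**Future directions.** We do not determine the constant in the exponent. For fixed $\varepsilon<1/4$ and unrestricted $n$, it lies between $2/3$ and $2$. It also remains open whether $\operatorname{poly}(d)\log n$ queries can distinguish degree $d$ from functions far from degree $d^{1+\delta}$ for every fixed $\delta>0$. Finally, our functions of degree $d$ need not have decision trees of depth $d$, so the results do not give lower bounds for testing decision trees.

## 7 Conclusion

Testing whether a Boolean function has Fourier degree at most $d$ takes $2^{\Theta(d)}$ queries at every fixed distance below $1/2$. The lower bound holds for adaptive testers with two-sided error, and it already holds on $O(d)$ variables. With more variables, quantum testers also need exponentially many queries, and classical testers need superpolynomially many even to approximate the degree within a constant factor.

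## References

Alon, N., Kaufman, T., Krivelevich, M., Litsyn, S., and Ron, D. (2005). Testing Reed–Muller codes. *IEEE Transactions on Information Theory*, 51.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60.

Blais, E. (2009). Testing juntas nearly optimally. *STOC*.

Blais, E., Brody, J., and Matulef, K. (2012). Property testing lower bounds via communication complexity. *Computational Complexity*, 21.

Blanc, G., Lange, J., and Tan, L.-Y. (2022). Reconstructing decision trees. *ICALP*.

Bshouty, N. H. (2020). Almost optimal testers for concise representations. *APPROX/RANDOM*.

Bshouty, N. H., and Haddad, G. (2026). Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

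Chakraborty, S., García-Soriano, D., and Matsliah, A. (2011). Efficient sample extractors for juntas with applications. *ICALP*.

Chen, K. (2026). Exponential quantum advantage in testing Fourier dimensionality. arXiv:2609.25816.

Diakonikolas, I., and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Diakonikolas, I., Lee, H. K., Matulef, K., Onak, K., Rubinfeld, R., Servedio, R. A., and Wan, A. (2007). Testing for concise representations. *FOCS*.

Eskenazis, A., and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Eskenazis, A., Ivanisvili, P., and Streck, L. (2023). Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*.

Goldreich, O., Goldwasser, S., and Ron, D. (1998). Property testing and its connection to learning and approximation. *Journal of the ACM*, 45.

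Gopalan, P., O'Donnell, R., Servedio, R. A., Shpilka, A., and Wimmer, K. (2011). Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40.

Kahn, J., Linial, N., and Samorodnitsky, A. (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16.

Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40.

McFarland, R. L. (1973). A family of difference sets in non-cyclic groups. *Journal of Combinatorial Theory, Series A*, 15.

Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sağlam, M. (2018). Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*.

Sherstov, A. A. (2013). The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42.

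Shi, Y., and Zhu, Y. (2009). Quantum communication complexity of block-composed functions. *Quantum Information and Computation*, 9.

Simon, D. R. (1997). On the power of quantum computation. *SIAM Journal on Computing*, 26.

Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40.

Zhandry, M. (2015). A note on the quantum collision and set equality problems. *Quantum Information and Computation*, 15.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Fix $\varepsilon\in(0,1/4)$ and set

$$
\eta=\tfrac14-\varepsilon,\qquad \gamma=10^{-4}\eta,\qquad N=2^{d-1},\qquad b=\lceil N^{1/3}\rceil,
$$

$$
L=\lfloor(2-4\eta)N\rfloor,\qquad \kappa=\frac{\eta}{2b},\qquad p=\frac\gamma b .
$$

The functions below have $d+L\le d+2^d$ variables. We show that an $\varepsilon$-tester must make more than $pN/2$ queries. This suffices because $pN/2=\Omega_\varepsilon(2^{2d/3})$. All $o(1)$ terms refer to $d\to\infty$, and $\operatorname{TV}$ denotes total variation distance.

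**Step 1: Two random labelings.** Draw the pairs $(\alpha_c,\beta_c)$ independently for $c\in[L]$. With probability $\kappa$, the label $c$ is *heavy* and its pair is $(b,b)$. Otherwise its pair is

- $(0,0)$ or $(1,1)$ with equal probability, in the *balanced model*;
- $(1,0)$ or $(0,1)$ with equal probability, in the *unbalanced model*.

Let $T_e=\sum_c\alpha_c$ and $T_o=\sum_c\beta_c$. These totals have the same marginal distribution as each other, and it is the same in both models. Since $\mathbb E\alpha_c\le(1+\eta)/2$ and $\mathbb E\alpha_c^2\le(1+\eta b)/2\le b$,

$$
\mathbb ET_e\le(1-\eta)N,\qquad \operatorname{Var}(T_e)\le2Nb. \tag{6}
$$

Let $G$ be the event that both totals are at most $(1-\eta/2)N$. Chebyshev's inequality gives $\mathbb P(G)=1-o(1)$.

Form an even list containing $\alpha_c$ items labeled $\{c\}$ for each $c$, together with $\max(N-T_e,0)$ *blank* items carrying the empty label. Form an odd list in the same way from the $\beta_c$. On $G$, each list has exactly $N$ items. Assign them to the addresses of the corresponding parity by independent uniformly random bijections, and let $f=f_\pi$. Outside $G$, let $f\equiv1$.

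**Step 2: Degree and distance.** In the balanced model, $f\in\mathcal B_d$ by Lemma 2.

In the unbalanced model, every label that is not heavy occurs exactly once. The expected number of heavy labels is $\kappa L=o(N)$. By Markov's inequality, with probability $1-o(1)$, the event $G$ holds and at least $(2-5\eta)N$ labels occur once. Lemma 2 then bounds the distance from $\mathcal B_d$ below by

$$
\frac{(2-5\eta)N}{8N}\ge\frac14-\eta=\varepsilon.
$$

The acceptance probabilities of an $\varepsilon$-tester in the two models must therefore differ by at least $1/3-o(1)$.

**Step 3: Reduction to a random subsample.** Suppose the tester makes at most $pN/2$ queries. Give each item an independent time, uniform on $[0,1]$. On $G$, the random bijections can be generated as needed: the $j$th distinct queried address of a given parity receives the item with the $j$th smallest time in the corresponding list.

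Call an item *retained* if its time is at most $p$. Let $Z_c$ be the pair of numbers of retained items labeled $\{c\}$ in the two lists. Let $B_e$ and $B_o$ be the numbers of retained blanks. Define the *record*

$$
\mathcal R=\bigl((Z_c)_{c\in[L]},\,B_e,\,B_o\bigr).
$$

On $G$, the number of retained items in each list is $\operatorname{Bin}(N,p)$. It is below $pN/2$ with probability at most $4/(pN)=o(1)$. Given the lists and the retained items, the time order of the retained items in each list is uniform.

Consider the procedure that orders the items described by $\mathcal R$ uniformly at random, uses them to answer the tester, and rejects if a list runs out. This procedure uses only $\mathcal R$ and is the same in both models. In each model, its acceptance probability is within $o(1)$ of that of the tester. It remains to bound the total variation distance between the two laws of $\mathcal R$.

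**Step 4: Removing the dependence carried by the blanks.** Put $n_0=\lceil N-\mathbb ET_e\rceil\ge\eta N$. Define $\mathcal R'$ by replacing $B_e$ and $B_o$ with two $\operatorname{Bin}(n_0,p)$ variables, independent of each other and of everything else.

Let $X\sim\operatorname{Bin}(j,p)$. The law $\operatorname{Bin}(j+1,p)$ is a mixture of the laws of $X$ and $X+1$, with weights $1-p$ and $p$. By unimodality, the distance between the laws of $X$ and $X+1$ is $\max_i\mathbb P(X=i)$. This maximum satisfies the standard bound $(jp(1-p))^{-1/2}$. For $j\ge\eta N/2$, we obtain

$$
\operatorname{TV}\bigl(\operatorname{Bin}(j+1,p),\operatorname{Bin}(j,p)\bigr)\le\frac{p}{\sqrt{jp(1-p)}}\le2\sqrt{\frac p{\eta N}}. \tag{7}
$$

Condition on all pairs $(\alpha_c,\beta_c)$ and suppose $G$ holds. Then $(Z_c)_c$, $B_e$ and $B_o$ are independent. The blank counts are binomial with $N-T_e$ and $N-T_o$ trials, both at least $\eta N/2$. By (6),

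$$
\mathbb E|N-T_e-n_0|\le\sqrt{2Nb}+1,
$$

and the same holds for $T_o$. Applying (7) one trial at a time and averaging gives, in either model,

$$
\operatorname{TV}(\mathcal R,\mathcal R')\le\mathbb P(G^c)+4\bigl(\sqrt{2Nb}+1\bigr)\sqrt{\frac p{\eta N}}\le6\sqrt{\gamma/\eta}+o(1). \tag{8}
$$

**Step 5: Comparing the retained labels.** In each model, the pairs $Z_c$ are independent and identically distributed. Write $\nu_{\mathrm b}$ and $\nu_{\mathrm u}$ for their laws in the balanced and unbalanced models. Heavy labels contribute equally to both laws. Conditional on a label not being heavy, the probabilities are as follows.

| Model | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| Balanced | $1-p+p^2/2$ | $p/2-p^2/2$ | $p/2-p^2/2$ | $p^2/2$ |
| Unbalanced | $1-p$ | $p/2$ | $p/2$ | $0$ |

Thus $\nu_{\mathrm b}$ and $\nu_{\mathrm u}$ differ only at these four points, and by at most $p^2/2$ at each. The heavy labels give

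$$
\nu_{\mathrm u}(1,1)=\kappa\bigl(bp(1-p)^{b-1}\bigr)^2\ge\kappa\gamma^2(1-2\gamma)\ge\frac{\eta\gamma^2}{4b}.
$$

At the other three points, $\nu_{\mathrm u}\ge(1-\kappa)p/2\ge\eta\gamma^2/(4b)$. Therefore

$$
\operatorname{KL}(\nu_{\mathrm b}\,\|\,\nu_{\mathrm u})\le\chi^2(\nu_{\mathrm b}\,\|\,\nu_{\mathrm u})\le4\cdot\frac{p^4}4\cdot\frac{4b}{\eta\gamma^2}=\frac{4\gamma^2}{\eta b^3}.
$$

There are $L\le2b^3$ labels, and the replaced blank counts have the same law in both models. The divergence between the two laws of $\mathcal R'$ is thus at most $8\gamma^2/\eta$. By Pinsker's inequality, their total variation distance is at most $2\gamma/\sqrt\eta\le\sqrt{\gamma/\eta}$.

**Step 6: Conclusion.** By (8) and Step 5, the distance between the two laws of $\mathcal R$ is at most

$$
13\sqrt{\gamma/\eta}+o(1)=0.13+o(1).
$$

By Step 3, this bounds the difference between the tester's acceptance probabilities, which contradicts Step 2 for large $d$. $\square$

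### A.2 Proof of Lemma 4

**Step 1: A polynomial concentrated at zero.** We construct a univariate polynomial $R$ satisfying

$$
\deg R\le\lfloor\eta m\rfloor,\qquad R(0)=1,\qquad |R(j)|\le2^{-c_1m}\quad(j=1,\ldots,m). \tag{9}
$$

Such polynomials are known from small-error approximation of the AND function (Kahn et al., 1996; Buhrman et al., 1999).

Choose $\sigma\in(0,\eta/4)$ so small that $\sigma\ln(e/\sigma)<\eta\sqrt\sigma$. Put $s=\lceil\sigma m\rceil$ and $u=\lfloor\eta m/2\rfloor$. With $T_u$ the Chebyshev polynomial of degree $u$, define

$$
R(t)=\prod_{i=1}^s\Bigl(1-\frac ti\Bigr)\cdot\frac{T_u\bigl((m+s-2t)/(m-s)\bigr)}{T_u\bigl((m+s)/(m-s)\bigr)}.
$$

For large $m$, the degree $s+u$ is at most $\lfloor\eta m\rfloor$. Also $R(0)=1$, and $R$ vanishes at $1,\ldots,s$.

For an integer $j\in(s,m]$, the product has magnitude $\binom{j-1}s\le(em/s)^s$, and the Chebyshev numerator has magnitude at most one. The inequality $T_u(v)\ge\frac12(v+\sqrt{v^2-1})^u$ for $v\ge1$ bounds the denominator below by

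$$
\frac12\left(\frac{\sqrt m+\sqrt s}{\sqrt m-\sqrt s}\right)^u\ge\frac12\exp\bigl(2u\sqrt{s/m}\bigr).
$$

Hence $|R(j)|\le\exp\{m(\sigma\ln(e/\sigma)-\eta\sqrt\sigma+o(1))\}$, which proves (9).

**Step 2: The consequence of boundedness.** Since $\pi$ is a bijection onto the singletons, we may index the $y$ variables by addresses, so that $f_\pi(a,y)=y_a$. For each address $v$, define

$$
P_v(a)=\mathbb E_y[P(a,y)\,y_v].
$$

Fix $a$ and choose signs $\xi_v\in\{-1,1\}$ with $\xi_vP_v(a)=|P_v(a)|$. A multilinear polynomial bounded by one on the vertices of a cube is bounded by one on the solid cube. Thus $t\mapsto P(a,t\xi)$ has degree at most $\Lambda$ and is bounded by one on $[-1,1]$. By Bernstein's inequality, its derivative at zero has magnitude at most $\Lambda$. Computing this derivative gives

$$
\sum_v|P_v(a)|\le\Lambda. \tag{10}
$$

**Step 3: The consequence of low degree.** The Hamming distance $\Delta(a,v)$ is an affine function of $a$. The function $a\mapsto R(\Delta(a,v))P_v(a)$ therefore has degree less than $\lfloor\eta m\rfloor+D=m$. It is orthogonal to the full parity:

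$$
\sum_a a_{[m]}\,R(\Delta(a,v))\,P_v(a)=0.
$$

Isolating the term $a=v$ and applying (9) gives $|P_v(v)|\le2^{-c_1m}\sum_a|P_v(a)|$. By (10),

$$
|\mathbb E[f_\pi P]|=2^{-m}\Bigl|\sum_vP_v(v)\Bigr|\le2^{-c_1m}\,2^{-m}\sum_a\sum_v|P_v(a)|\le\Lambda\,2^{-c_1m}.\qquad\square
$$

### A.3 Proof of Lemma 5

**Step 1: Evaluation cost and degree.** Evaluating (5) recursively uses $1+m+\cdots+m^{k-1}\le m^k$ labels. Under the hypothesis of the second claim, $f_\pi$ has degree at most $w$ in $a$ and degree one in $y$. Hence $\deg F_j\le w\deg F_{j-1}+1$. Since $\deg F_0=1$, induction gives $\deg F_k\le(w+1)^k$.

**Step 2: A dual certificate.** Suppose now that $\pi$ is injective. We have $\Gamma_0=0$, because $F_0$ has mean zero. Fix $j\ge1$, and write $F=F_{j-1}$ and $\Gamma=\Gamma_{j-1}$.

On the polynomials of degree less than $D^{j-1}$, equipped with the supremum norm, the functional $P\mapsto\mathbb E[FP]$ has norm $\Gamma$. By the Hahn–Banach theorem, it extends with the same norm to all functions on the cube. The extension has the form $P\mapsto\mathbb E[\varphi P]$ with $\mathbb E|\varphi|=\Gamma$. The function $\psi=F-\varphi$ then satisfies

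$$
\mathbb E|F-\psi|=\Gamma,\qquad \hat\psi(S)=0\quad\text{for }|S|<D^{j-1}. \tag{11}
$$

**Step 3: Averaging out the inner blocks.** Let $P(x^1,\ldots,x^m,y)$ be bounded and have degree less than $D^j$. Define

$$
U(a,y)=\mathbb E_x\Bigl[P(x,y)\prod_{i=1}^m\bigl(1+a_iF(x^i)\bigr)\Bigr],\qquad
V(a,y)=\mathbb E_x\Bigl[P(x,y)\prod_{i=1}^m\bigl(1+a_i\psi(x^i)\bigr)\Bigr].
$$

The product defining $U$ equals $2^m$ when $F(x^i)=a_i$ for all $i$, and equals zero otherwise. Hence

$$
\mathbb E[F_jP]=\mathbb E[f_\pi U]. \tag{12}
$$

Each factor $1+a_iF(x^i)$ is nonnegative with mean one, so $|U|\le1$. By (11), replacing $F$ with $\psi$ changes each factor by $\Gamma$ in $L_1$ norm. Expanding the product and using independence of the blocks gives

$$
|V-U|\le(1+\Gamma)^m-1,\qquad |V|\le(1+\Gamma)^m. \tag{13}
$$

**Step 4: The degree of the average.** As a polynomial in $a$, the function $V$ has coefficient

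$$
\mathbb E_x\Bigl[P(x,y)\prod_{i\in T}\psi(x^i)\Bigr]
$$

on $a_T$. By (11), every monomial of this product of copies of $\psi$ has degree at least $|T|D^{j-1}$. The coefficient therefore vanishes when $|T|\ge D$. Thus $V$ has degree less than $D$ in $a$. Its degree in $y$ is at most $\deg P\le m^j$.

**Step 5: The recursion.** Apply Lemma 4 to $V/(1+\Gamma)^m$ with $\Lambda=m^j$. Together with (12) and (13), this gives

$$
\mathbb E[F_jP]\le(1+\Gamma)^m-1+(1+\Gamma)^m\,m^j\,2^{-c_1m}.
$$

Maximizing over $P$, adding one and taking logarithms yields

$$
\ln(1+\Gamma_j)\le m\ln(1+\Gamma_{j-1})+m^j\,2^{-c_1m}.
$$

Induction from $\Gamma_0=0$ proves the third claim. $\square$

### A.4 Proof of Theorem 3

**Step 1: A bound in terms of $m$ and $k$.** Fix $\eta\in(0,1/8)$ and put $c_2=\min(c_1/4,\eta^2/8)$. We claim that, for all sufficiently large $m$ and every $k\ge1$ with $m^k\le2^{c_2m}$, the problem

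$$
\mathrm{Gap}\Bigl(\bigl\lfloor((\tfrac12+2\eta)m)^k\bigr\rfloor,\ ((1-2\eta)m)^k,\ 2^{-c_2m}\Bigr) \tag{14}
$$

requires more than $2^{c_2m}$ queries.

Construct $F_k$ from one of the two random labelings of Section 4.1. It has at most $m^k(1+2^m)\le4^m$ variables. Under the periodic labeling, Lemmas 3 and 5 show that, with probability $1-o(1)$,

$$
\deg F_k\le\bigl((\tfrac12+\eta)m+1\bigr)^k\le\bigl((\tfrac12+2\eta)m\bigr)^k.
$$

Under the injective labeling, Lemma 5 and the inequalities $k\le m^k\le2^{c_2m}$ give

$$
\Gamma_k\le\exp\bigl(2^{-2c_2m}\bigr)-1\le2^{-c_2m}.
$$

Since $((1-2\eta)m)^k<D^k$, and bounded polynomials are closed under negation, $F_k$ then belongs to the second case of (14).

An algorithm with at most $2^{c_2m}$ queries to $F_k$ can be simulated by reading at most $2^{2c_2m}$ labels. By Lemma 3, its two acceptance probabilities differ by at most

$$
2^{4c_2m-r}\le2^{1-\eta^2m/2}=o(1).
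$$

Solving (14) requires a difference of at least $1/3-o(1)$. This proves the claim.

The lower bound remains valid if the first parameter of $\mathrm{Gap}$ is increased, the second is decreased, or the third is increased. Each change only enlarges one of the two classes. For the remaining steps, write

$$
\tau=\frac{1-2\eta}{1/2+2\eta},
$$

and note that $\tau\to2$ as $\eta\to0$.

**Step 2: A constant factor.** Fix $k$ and $K<2^k$. Choose $\eta$ with $\tau^k>K$, and set $m=\lfloor d^{1/k}/(1/2+2\eta)\rfloor$. For large $d$, we have $m^k\le2^{c_2m}$ and

$$
\bigl((\tfrac12+2\eta)m\bigr)^k\le d,\qquad \bigl((1-2\eta)m\bigr)^k=(1-o(1))\,\tau^kd\ge Kd.
$$

Since $m=\Theta(d^{1/k})$, Step 1 proves the first statement.

**Step 3: A growing factor.** Fix $\beta\in(0,1)$. Choose $\eta,\gamma>0$ so small that $(\log\tau)/(1+\gamma)>\beta$. Set $m=\lceil(\log d)^{1+\gamma}\rceil$, and let $k$ be the largest integer with $((1/2+2\eta)m)^k\le d$. Then

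$$
k=(1+o(1))\frac{\log d}{(1+\gamma)\log\log d},\qquad m^k=d^{1+o(1)}\le2^{c_2m}.
$$

Maximality of $k$ gives $((1/2+2\eta)m)^k\ge d/m$. Hence, for large $d$,

$$
\bigl((1-2\eta)m\bigr)^k\ge\frac{\tau^kd}{m}\ge d^{1+\beta/\log\log d}.
$$

Also $2^{-c_2m}\le1/d$, so Step 1 proves the second statement. In both cases, $\log n\le2m=O(d)$. $\square$
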